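\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Db}{\overline D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}

\title{Constant Price of Anarchy for\\ $\ell_p$-Flow Network Creation Games with $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Creation Games describe the networks that arise when every node pays for its own links. If agents minimize hop distances, the Price of Anarchy (PoA) was long conjectured to be constant, but this was recently refuted. If budget-constrained agents maximize their flow values, Echzell, Friedrich, Lenzner and Melnichenko showed that it is at most $2$, and they proposed combining the two objectives.

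We study the family of games that connects these models. A link with load $t$ and capacity $c$ has delay $(t/c)^\beta$, and each agent evaluates the delay of a unit flow to each other node. Hop distance is the case $\beta=0$ and maximum flow is the limit $\beta\to\infty$. For every fixed $\beta>0$ we prove that the PoA is bounded by a constant, for all numbers $n$ of agents and all link prices $\alpha$. The constant is $O(1/\beta)$ for $\beta\le1$ and must grow as $\beta\to0$. For prices $\alpha=o(n)$ above a constant we determine the limit of the PoA exactly, and it is less than $2$. With uniform budgets $k\ge2$ instead of prices, connected equilibria lose at most a factor $2+o(1)$ in effective bandwidth, which is tight for large $k$. This rests on a structure theorem: for bounded budgets of at least $2$, every connected equilibrium is a core--periphery network up to $o(n)$ agents.
\end{abstract}

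\section{Introduction}
Large communication networks are built by independent parties, each of which pays for some links and cares about its own quality of service. The Network Creation Game (NCG) of Fabrikant et al.~\cite{FLMPS} is the standard model of this process. Its central question is whether selfishly built networks are within a constant factor of the optimum. For agents who minimize hop distances the answer has recently turned out to be negative, both with priced links and with budgets~\cite{ABGL}.

Hop distances ignore capacity. Echzell et al.~\cite{EFLM} considered the opposite extreme, in which agents maximize their flow values and the length of a route is irrelevant. They obtained a Price of Anarchy of at most $2$. Their equilibria include a cycle through all agents, which is socially optimal in their model although its routes are very long. As future work they proposed objectives that combine bandwidth with centrality, as well as non-uniform budgets.

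The two objectives are the endpoints of one scale. The hop distance is the least $\ell_1$-norm of a unit flow, and the inverse of the maximum flow value is its least $\ell_\infty$-norm. The norms in between arise when the delay of a link grows with its load, and they reward routes that are both short and wide. We show that on this scale only the exponent $p=1$ has an unbounded Price of Anarchy. Any fixed amount of sensitivity to load restores a constant bound, and in several regimes the constant can be determined exactly.

\subsection{Model and Notation}
The agents are the $n\ge2$ nodes of a set $V$. A strategy of agent $v$ is a finite multiset $S_v$ of other nodes. Every $w\in S_v$ creates a \emph{link} $e=(v,w)$ of unit capacity, with \emph{owner} $v$ and \emph{head} $w$. Links can be used in both directions. They form a multigraph $G=(V,E)$ with $m$ links. For $A\subseteq V$, let $m(A)$ be the number of links inside $A$ and $\partial A$ the set of links with exactly one endpoint in $A$.

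Fix $\beta>0$ and put $p=1+\beta$ and $q=p/\beta$, so that $1/p+1/q=1$. A \emph{flow} is a vector $f\in\mathbb R^E$, with positive values directed from owner to head. It \emph{routes} $\mu\in\mathbb R^V$ if its net outflow at every node $z$ is $\mu(z)$. A link with \emph{load} $t=|f(e)|$ has delay $t^\beta$, so $c$ parallel links act as one link with delay $(t/c)^\beta$. The total delay, or \emph{energy}, of $f$ is $\|f\|^p=\sum_e|f(e)|^p$. Let $f_{vx}$ be the flow of least energy that routes $\one_v-\one_x$, and define
\[
D(v,x)=\|f_{vx}\|^p,\qquad F(v)=\avg_{x\in V}D(v,x),\qquad \Db=\avg_{v\in V}F(v),\qquad \Delta=\max_{v,x}D(v,x).
\]
We call $D(v,x)$ the \emph{delay} between $v$ and $x$. It is infinite if they are not connected. A subscript indicates a network other than $G$. As in~\cite{EFLM}, each pair is evaluated separately, so the flows of different pairs do not compete.

In the \emph{priced game} a link costs $\alpha>0$, and we write $a=\alpha/n$. Agent $v$ minimizes $\alpha|S_v|+\sum_xD(v,x)=n(a|S_v|+F(v))$. The social cost is the sum $SC=n^2(am/n+\Db)$. For $\beta=0$ this is the game of~\cite{FLMPS}.

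In the \emph{budget game} agent $v$ may buy up to $k_v$ links for free and maximizes its \emph{effective bandwidth} $F(v)^{-1/\beta}$. The social utility is $\Db^{-1/\beta}$. As $\beta\to\infty$, the value $D(v,x)^{-1/\beta}$ tends to the maximum flow value between $v$ and $x$. Hence both utilities tend to the edge connectivity of $G$, which is the objective of the Minimum Flow NCG of~\cite{EFLM} apart from tie-breaking.

A \emph{Nash equilibrium (NE)} is a connected network in which no agent can improve by changing its strategy. Connectivity is automatic in the priced game. In the budget game it only excludes networks where everybody has utility zero. The \emph{Price of Anarchy (PoA)} and the \emph{Price of Stability (PoS)} are the factors by which the worst and the best NE fall short of the social optimum OPT. An upper bound on the PoA is a statement about every NE that exists.

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they and all asymptotic notation depend only on $\beta$ and, where it appears, on a fixed parameter $K$.

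\subsection{Related Work}
For the classical NCG, Demaine et al.~\cite{DHMZ} bounded the PoA by $2^{O(\sqrt{\log n})}$, proved a constant bound for $\alpha\le n^{1-\eps}$, and conjectured a constant bound for all prices. Ehsani et al.~\cite{Ehs} studied the version with budgets. Alimi et al.~\cite{ABGL} refuted the conjecture with a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ at prices $\alpha=o(n)$. Their networks are also equilibria of unbounded diameter for budgets that differ by at most one. Schlegel~\cite{Sch} had shown that the PoA is unbounded for the maximum distance objective.

Closest to our work is the paper of Echzell et al.~\cite{EFLM}. For uniform budgets $k$, their Minimum Flow NCG has PoA $2k/(k+1)$ and PoS $1$. They find a highly connected cluster and move one of its links across a small cut, and our Theorem~\ref{thm:diam} follows this plan. The fractional games of Laoutaris et al.~\cite{Lao} also evaluate unit flows, but with linear costs on directed links. Core--periphery equilibria are known for objectives based on decaying benefits~\cite{HS} and on walk counts~\cite{ACHR}.

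The delay $D$ is known as the $p$-resistance, and its metric and limit properties are known as well~\cite{HL,Gur,AL}. Monomial delays are standard in selfish routing~\cite{RT}. For $\beta=1$ the delay is the effective resistance and our agents maximize their current-flow closeness~\cite{BF}. Centralized network design for effective resistance is studied in~\cite{Chan}. We are not aware of earlier PoA bounds for network creation with these objectives. Further tools are credited where we use them.

\subsection{Our Contribution}
For every fixed $\beta>0$ the priced game has constant PoA, for all $n$ and $\alpha$ (Theorem~\ref{thm:const}). The reason is uniform convexity. If two nodes are far apart, then their flows to any target differ substantially, and a link between them allows its owner to mix the two flows at a profit. For $C\le\alpha=o(n)$, the range that contains the counterexamples for $\beta=0$, the PoA converges to
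\[
\Phi(\beta)=\frac{\beta+2}{2\beta+2}\,4^{\beta/(\beta+1)}<2
\]
(Theorem~\ref{thm:phi}). For effective resistance this is $3/2$. Moreover, $\Phi(\beta)\to1$ as $\beta\to0$, although the PoA at $\beta=0$ is unbounded.

In the budget game with arbitrary budgets of at least $k\ge2$, all delays in every NE are $O(k^{-\beta})$ (Theorem~\ref{thm:diam}). If the budgets are also bounded, then all but $o(n)$ agents receive no link and spend their whole budget on a core of vanishing delay (Theorem~\ref{thm:core}). This is the most involved proof of the paper. For uniform budgets $k\ge2$ we deduce that the factor $2$ of~\cite{EFLM} holds asymptotically for every $\beta>0$ and cannot be improved for large $k$ (Theorem~\ref{thm:two}). Table~\ref{tab} gives an overview.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & $\beta=0$ \cite{ABGL} & fixed $\beta>0$ & $\beta=\infty$ \cite{EFLM}\\
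\midrule
PoA, all prices & unbounded & $O(1)$ (Thm.~\ref{thm:const}) & \\
PoA, $C\le\alpha=o(n)$ & unbounded & $\Phi(\beta)+o(1)$ (Thm.~\ref{thm:phi}) & \\
$\Delta$, budgets $\ge k\ge2$ & unbounded & $O(k^{-\beta})$ (Thm.~\ref{thm:diam}) & \\
PoA, uniform budget $k\ge2$ & & $\le2+o(1)$ (Thm.~\ref{thm:two}) & $2k/(k+1)$\\
PoS, $n\to\infty$ and then $k\to\infty$ & & $2$ (Cor.~\ref{cor:pos}) & $1$\\
\bottomrule
\end{tabular}
\caption{The results of this paper and the two known endpoints.}
\label{tab}
\end{table}

\section{Flows and Potentials}
Let $G$ be connected. For $W\in\mathbb R^V$ and $e=(v,w)$ put $\nabla W(e)=W(v)-W(w)$. Flows are always measured in the $p$-norm and gradients in the $q$-norm. If $g$ routes $\mu$, then $\ip W\mu=\ip{\nabla W}g$.

By the Lagrange conditions, the optimal flow $f$ for $\mu$ has a \emph{potential} $U$ with $\nabla U=\sgn(f)|f|^\beta$. Thus $|\nabla U|^q=f\,\nabla U=|f|^p$ on every link. For every $W$, the inequalities of Young and H\"older give
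\begin{align}
\|f\|^p&\ge p\ip W\mu-\beta\|\nabla W\|^q,\label{eq:dual}\\
|W(y)-W(z)|&\le\|\nabla W\|\,D(y,z)^{1/p}.\label{eq:holder}
\end{align}
Since $f$ runs downhill in $U$, it is a sum of downhill paths from sources to sinks. The potential $U_{vx}$ of $f_{vx}$ is largest at $v$ and smallest at $x$, and these values differ by $D(v,x)$. For $x\neq v$ the loads at $v$ sum to $1$, so the links at $v$ carry energy at least $\deg(v)^{-\beta}$. In particular, $D(v,x)\ge\deg(v)^{-\beta}$. Directly from the definition, $D$ is additive for networks in series and $D^{-1/\beta}$ is additive for networks in parallel.

\begin{lemma}\label{lem:metric}
For all nodes, $|U_{vx}(y)-U_{vx}(z)|\le D(y,z)$. In particular, $D$ is a metric.
\end{lemma}
\begin{proof}
Let $W$ be $U_{vx}$ clipped to the interval between $U_{vx}(y)$ and $U_{vx}(z)$, and let $s$ be the length of this interval. On every link $|\nabla W|^q\le f_{vx}\nabla W$, so $\|\nabla W\|^q\le W(v)-W(x)=s$. Now \eqref{eq:holder} gives $s\le D(y,z)$. Applying this to the pairs $v,y$ and $y,x$ yields the triangle inequality.
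\end{proof}

\begin{lemma}\label{lem:del}
Let $e=(v,w)$ be a link that is not a bridge, and let $R=D_{G-e}(v,w)$.
\begin{enumerate}
\item[(a)] Every flow $g$ in $G$ can be rerouted in $G-e$ with norm at most $\|g\|+|g(e)|R^{1/p}$.
\item[(b)] If $t=|f_{yz}(e)|<1$, then $D_{G-e}(y,z)\le(1-t)^{-p}D(y,z)$.
\item[(c)] $D_{G-e}(y,z)\le D(y,z)+\beta R^q$ for all $y,z$.
\item[(d)] $R\le\max\{2,4^p\Delta\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), send the load of $e$ along the optimal flow from $v$ to $w$ in $G-e$. For (b), drop the paths through $e$ and rescale the others. For (c), apply \eqref{eq:dual} in $G$ to the potential for $y,z$ in $G-e$. Its gradient on $e$ has absolute value at most $R$ by Lemma~\ref{lem:metric}.

For (d), let $U$ be the potential for $v,w$ in $G-e$, with values in $[0,R]$. Since $|\nabla U|\le1$ on $G-e$, some node $z$ has $|U(z)-R/2|\le1/2$. The function $W=\min\{U,R-U\}$ vanishes at $v$ and $w$, so $\|\nabla W\|^q\le R$ in $G$. If $R\ge2$, then \eqref{eq:holder} gives $R/4\le W(z)\le R^{1/q}\Delta^{1/p}$.
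\end{proof}

The next lemma is a form of the uniform convexity of $\ell_p$~\cite{Cla,BCL}. Put $\kappa=\beta/8$ for $\beta\le1$ and $\kappa=2^{-\beta}$ for $\beta>1$.

\begin{lemma}\label{lem:conv}
Let $\|f\|^p,\|g\|^p\le M$ and $\|f-g\|^p\ge\theta M$ with $0<\theta\le1$. For $0\le t\le1/2$,
\[
\|(1-t)f+tg\|^p\le(1-t)\|f\|^p+t\|g\|^p-\kappa\theta^2tM .
\]
\end{lemma}
\begin{proof}
The left side is convex in $t$, so it suffices to treat $t=1/2$. For $p>2$ the claim follows from Clarkson's inequality $\|\frac{f+g}2\|^p+\|\frac{f-g}2\|^p\le\frac12(\|f\|^p+\|g\|^p)$. For $p\le2$ put $b_e=\max\{|f(e)|,|g(e)|\}$ and $Q=\sum_{b_e>0} b_e^{p-2}(f(e)-g(e))^2$. The function $|y|^p$ is strongly convex on $[-b_e,b_e]$ with parameter $\beta b_e^{p-2}$, so the midpoint saves at least $\beta Q/8$. H\"older's inequality gives $\theta M\le Q^{p/2}(2M)^{1-p/2}$, hence $Q\ge\theta^2M/2$.
\end{proof}

\begin{lemma}\label{lem:short}
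Let $D(v,w)\ge\theta\Delta$ with $0<\theta\le1$, and let $0\le t\le1/2$. After adding $j\ge1$ links $(v,w)$, the average delay of $v$ is at most $t^pj^{-\beta}+(1-t)F(v)+tF(w)-\kappa\theta^2t\Delta$.
\end{lemma}
\begin{proof}
To reach $x$, spread $t$ units evenly over the new links and use $(1-t)f_{vx}+tf_{wx}$ on the old links. The difference $f_{vx}-f_{wx}$ routes $\one_v-\one_w$, so its energy is at least $\theta\Delta$. Apply Lemma~\ref{lem:conv} and average over $x$.
\end{proof}

\section{Social Optimum}
\begin{theorem}\label{thm:opt}
(a) Every network of average degree $d$ has $\Db\ge d^{-\beta}/2$. As $n\to\infty$, it has $\Db\ge(2-o(1))d^{-\beta}$, uniformly in $d$.

(b) If $k\to\infty$ and $n\ge2k+2$, there are networks with $\Db\le(2+o(1))(2k)^{-\beta}$ in which every agent owns at most $k$ links.
\end{theorem}
\begin{proof}
(a) The first bound follows from $D(v,x)\ge\deg(v)^{-\beta}$ and Jensen's inequality. For the second, let $v\ne x$ be joined by $c_{vx}$ links. Taking $W=s(\one_v-\one_x)$ in \eqref{eq:dual} gives
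\[
D(v,x)\ge2ps-\beta s^q\bigl(\deg(v)+\deg(x)+2^qc_{vx}\bigr).
\]
The average of the right side over all such pairs is $2ps-2\beta d's^q$, where $d'=d(1+2^{q-1}/(n-1))$. For $s=(d')^{-\beta}$ this equals $2(d')^{-\beta}$.

(b) Let $j=\lfloor\sqrt k\rfloor$. Choose a node $h$ and arrange the others on a circle. Each of them buys one link to each of its $k-j$ successors and $j$ links to $h$. By splitting its flow evenly among its $2(k-j)$ neighbors on the circle, a node reaches $h$ with delay at most $(2(k-j))^{-\beta}(1+j^{-\beta})$. The triangle inequality finishes the proof.
\end{proof}

\section{Structural Properties of Equilibria}
This section concerns the budget game. An additional link $(v,x)$ strictly lowers $D(v,x)$ and raises no delay. Hence in an NE every agent $v$ owns exactly $k_v$ links.

\subsection{All Delays Are Small}
Fix $\gamma$ with $1/p<\gamma<1$. The following sweep adapts an argument of Alev et al.~\cite{AALO} for effective resistance.

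\begin{lemma}\label{lem:sweep}
In a connected network let $A_s=\{z:U_{vx}(z)\ge U_{vx}(v)-s\}$ and $L\le D(v,x)$. Suppose that $|\partial A_s|\ge ck(1+m(A_s)/k)^\gamma$ for all $0\le s<L$. Then $L\le Ck^{-\beta}$, where $C$ depends only on $c$ and $\beta$.
\end{lemma}
\begin{proof}
The loads on $\partial A_s$ sum to $1$. So on at least half of these links the potential drops by at most $(2/|\partial A_s|)^\beta$. Put $s_0=0$ and, while $s_i<L$, put $s_{i+1}=s_i+(2/|\partial A_{s_i}|)^\beta$. Then $y_i=1+m(A_{s_i})/k$ satisfies $y_{i+1}\ge y_i+cy_i^\gamma/2$. Hence $O(2^{\ell(1-\gamma)})$ steps have $y_i\in[2^\ell,2^{\ell+1})$, and each of them has length $O(k^{-\beta}2^{-\ell\gamma\beta})$. The sum over $\ell\ge0$ converges because $\gamma p>1$.
\end{proof}

The next lemma replaces the cluster theorem of~\cite{EFLM}. It uses Mader's method of a minimal dense subgraph~\cite{Mad}.

\begin{lemma}\label{lem:cluster}
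There is a constant $C_0$ such that for $k\ge2$ every nonempty set $S$ with $m(S)\ge3k|S|/4$ spans a link $e=(v,w)$ with $D_{G-e}(v,w)\le C_0k^{-\beta}$.
\end{lemma}
\begin{proof}
Let $\psi(s)=s-1+\frac k4(s-s^\gamma)$. Then $\psi(1)=0$ and $0\le\psi(s)<3ks/4$ for $s\ge1$. Choose a minimal nonempty $T\subseteq S$ with $m(T)>\psi(|T|)$, and a link $e=(v,w)$ inside $T$. Let $A\subset T$ with $1\le|A|\le|T|/2$. By minimality and the concavity of $s^\gamma$, the number of links between $A$ and $T\setminus A$ exceeds
\[
\psi(|T|)-\psi(|A|)-\psi(|T\setminus A|)\ge1+\tfrac k4(2-2^\gamma)|A|^\gamma .
\]
Also $1+m(A)/k\le2|A|$. So $H=G[T]-e$ is connected, and in $H$ all such sets $A$ satisfy the inequality required in Lemma~\ref{lem:sweep}. Apply that lemma in $H$ from $v$ and from $w$, each time up to a median value of the potential $U_{vw}$ of $H$. This gives $D_{G-e}(v,w)\le D_H(v,w)\le C_0k^{-\beta}$.
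\end{proof}

\begin{theorem}\label{thm:diam}
If all budgets are at least $k\ge2$, then every NE has $\Delta\le Ck^{-\beta}$.
\end{theorem}
\begin{proof}
Call a link \emph{redundant} if it satisfies the conclusion of Lemma~\ref{lem:cluster}. Take a pair with delay $\Delta$ and its potential $U$, with values in $[0,\Delta]$. Suppose that $X=\{U\ge2\Delta/3\}$ spans no redundant link. Then every nonempty $A\subseteq X$ has $m(A)<3k|A|/4$. Its agents own at least $k|A|$ links, so $|\partial A|\ge k|A|/4\ge\frac k8(1+m(A)/k)$. Lemma~\ref{lem:sweep} gives $\Delta/3\le Ck^{-\beta}$, and we are done. The same applies to $\{U\le\Delta/3\}$.

So assume that both sets span a redundant link. Let $v,v'$ be the owners, with $F(v')\le F(v)$, and let $e$ be the link of $v$. Lemma~\ref{lem:metric} gives $D(v,v')\ge\Delta/3$. By Lemma~\ref{lem:del}(c), deleting $e$ raises every delay by at most $\eta=\beta C_0^qk^{-p}$. We may assume $\eta\le\Delta$, as otherwise we are done. Apply Lemma~\ref{lem:short} to $G-e$ with $\theta=1/6$ and $t=1/k$. If $v$ replaces $e$ by $(v,v')$, its average delay becomes at most $F(v)+\eta+k^{-p}-\kappa\Delta/(36k)$. Since this is no improvement, $\Delta\le Ck^{-\beta}$.
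\end{proof}

\begin{lemma}\label{lem:bridges}
If all budgets are at least $2$, then every NE has $O(1)$ bridges.
\end{lemma}
\begin{proof}
Let $S$ be one side of a bridge and $z$ the endpoint of the bridge outside $S$. Then $m(S)\ge2|S|-1$, so $S$ spans a cycle. Let $e=(v,w)$ lie on it. By Theorem~\ref{thm:diam} and Lemma~\ref{lem:del}, all delays in $G-e$ are at most a constant $C$. If $v$ replaces $e$ by $(v,z)$, then $D(v,z)$ falls from at least $1$ to at most $\min_{0\le t\le1}((1-t)^p+Ct^p)\le1-c$. The same saving applies to all targets outside $S$, because they are reached through $z$. Hence $c(n-|S|)\le C|S|$, that is, $|S|=\Omega(n)$. So the tree of $2$-edge-connected components has $O(1)$ leaves. Each of its paths has at most $\Delta=O(1)$ bridges.
\end{proof}

\subsection{Links Concentrate on Few Hubs}
We now show that the heads of the links cannot be spread out. The idea is as follows. Among many links with distant heads there are two, $(v,w)$ and $(v',w')$, such that $w'$ reaches the bulk of the network at least as well as $w$. But part of the access of $w$ runs through $v$, and that part is useless to $v$. So $v$ prefers $w'$.

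To make ``the bulk'' precise we need a compactness statement. Let $r\in\{p,q\}$. The \emph{spread} of a finite family $(y_i)_{i\in I}$ in $\ell_r$ with mean $\bar y$ is
\[
\sigma(I)=\sup_\phi\ \avg_{i\in I}|\ip\phi{y_i-\bar y}|,
\]
where $\phi$ ranges over the unit ball of the dual norm. Every nonempty $J\subseteq I$ satisfies $\sigma(J)\le2\sigma(I)|I|/|J|$.

\begin{lemma}\label{lem:spread}
For every $\eps\in(0,1)$ there is $c(\eps)>0$, independent of the dimension, such that every finite family in the unit ball of $\ell_r$ has a subfamily of relative size at least $c(\eps)$ and spread at most $\eps$.
\end{lemma}
\begin{proof}
If $\phi$ shows that the spread exceeds $\eps$, split $I$ according to whether $\ip\phi{y_i-\bar y}>0$. These numbers have mean zero and lie in $[-2,2]$. So both parts have relative size at least $\eps/4$, and their means are at distance at least $\eps$. By Lemma~\ref{lem:conv} with exponent $r$, one of the two means $\bar y'$ satisfies $\|\bar y'\|^r\ge\|\bar y\|^r+c'(\eps)$ with $c'(\eps)>0$. Pass to that part and repeat. There are at most $1/c'(\eps)$ rounds.
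\end{proof}

\begin{lemma}\label{lem:hubs}
For all $\delta,L>0$ there is $M=M(\delta,L,\beta)$ with the following property. No NE with budgets of at least $2$ contains $M$ non-bridge links $e_i=(v_i,w_i)$ with $\deg(v_i)\le L$ and $D(w_i,w_j)\ge\delta$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Suppose there is a sequence of equilibria with such families $(e_i)_{i\in I}$ and $|I|\to\infty$. All asymptotics refer to this sequence. By Theorem~\ref{thm:diam} and Lemma~\ref{lem:del}, all delays in $G$ and in each $G-e_i$ are $O(1)$. By applying Lemma~\ref{lem:spread} with $\eps\to0$ slowly, we can give any bounded family spread $o(1)$, while the fraction of indices that we keep tends to zero as slowly as we wish.

\medskip\noindent\emph{Step 1: The bulk.}
Fix a node $z_0$ and pass to a subfamily in which the flows $f_{w_iz_0}$ have spread $o(1)$. Let $\pi$ be the uniform distribution on the remaining heads. We keep $\pi$ fixed from now on. Pairing these flows with $\nabla W$ shows that, uniformly in $W$,
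\begin{equation}\label{eq:flat}
\avg_i|W(w_i)-\ip W\pi|\le o(1)\|\nabla W\| .
\end{equation}
Let $0\le\pi'\le\pi$ have total mass $t$. Then \eqref{eq:flat} gives $\ip W{\pi'-t\pi}\le o(1)\|\nabla W\|$. Taking for $W$ the potential of this demand, we get:
\begin{equation}\label{eq:sub}
\pi'-t\pi\text{ is routed by a flow of norm }o(1).
\end{equation}
Let $f_i$, $g_i$ and $h_x$ be the optimal flows for $\one_{v_i}-\pi$, $\one_{w_i}-\pi$ and $\pi-\one_x$. By convexity they have energy at most $\Delta$. Pass to subfamilies twice more, so that the gradients of the potentials of the $f_i$, and those of the $g_i$, have spread $o(1)$. Each time keep enough indices that $|I|\to\infty$ and that the earlier estimates, including \eqref{eq:flat}, remain valid. The links $e_i$ are distinct, so $\avg_i|\nabla W(e_i)|\le|I|^{-1/q}\|\nabla W\|$. Hence \eqref{eq:flat} also holds with $v_i$ in place of $w_i$.

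\medskip\noindent\emph{Step 2: The flows hardly overlap.}
Define the \emph{overlap} $\omega(f,h)=\|\min\{|f|,|h|\}\|$. We claim that, uniformly over all $h\in\mathbb R^E$ with $\|h\|^p\le\Delta$,
\begin{equation}\label{eq:overlap}
\avg_i\omega(f_i,h)=o(1)\qquad\text{and}\qquad\avg_i\omega(g_i,h)=o(1).
\end{equation}
The proof is a discrete version of a truncation argument of Boccardo and Murat~\cite{BM}, and we use the claim in the manner of the Brezis--Lieb lemma~\cite{BL}. We treat the $f_i$; the proof for the $g_i$ is identical.

Let $\mu_i=\one_{v_i}-\pi$, let $U_i$ be the potential of $f_i$ with $\ip{U_i}\pi=0$, and let $\bar U=\avg_iU_i$. For every node $z$ we have $U_i(z)-\bar U(z)=-\ip{\nabla U_i-\nabla\bar U}{h_z}$. So there is a positive $\eps=o(1)$ with $\avg_i|U_i(z)-\bar U(z)|\le\eps^2$ for all $z$. Let $E_i$ be the set of links with an endpoint at which $|U_i-\bar U|>\eps$. By Markov's inequality, every link lies in at most $2\eps|I|$ of these sets.

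Let $W_i$ be $U_i-\bar U$ clipped to $[-\eps,\eps]$. Then $\nabla W_i=\theta_i\nabla(U_i-\bar U)$ with factors $\theta_i(e)\in[0,1]$ that equal $1$ outside $E_i$. Therefore
\begin{align*}
\sum_{e\notin E_i}|f_i(e)|^p\le\ip{\theta_i\nabla U_i}{f_i}
&=\ip{W_i}{\mu_i}+\ip{\bar U}{\mu_i}-\ip{(1-\theta_i)\nabla\bar U}{f_i}\\
&\le2\eps+|\ip{\bar U}{\mu_i}|+\|f_i\|\,\|\one_{E_i}\nabla\bar U\|.
\end{align*}
The average over $i$ is $o(1)$, by \eqref{eq:flat} and because $\avg_i\|\one_{E_i}\nabla\bar U\|^q\le2\eps\Delta$. Likewise $\avg_i\|\one_{E_i}h\|^p\le2\eps\Delta$. Together these bounds prove \eqref{eq:overlap}.

If two or three bounded flows have pairwise overlap $o(1)$, then they are within norm $o(1)$ of vectors with disjoint supports: on each link, keep only an entry of largest absolute value. So their energies add up, with error $o(1)$. For optimal flows the same supports work for the gradients of their potentials, since $|\nabla U|^q=|f|^p$.

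\medskip\noindent\emph{Step 3: Choosing two links.}
By \eqref{eq:overlap} and the bound $\avg_i|h(e_i)|\le|I|^{-1/p}\|h\|$, the quantity
\[
\omega(f_i,g_j)+|g_j(e_i)|+\avg_x\bigl(\omega(f_i,h_x)+\omega(g_j,h_x)+|h_x(e_i)|\bigr)
\]
has average $o(1)$ over all $(i,j)$. Choose $i\ne j$ with $v_i\ne w_j$ and $v_j\ne w_i$ such that it is $o(1)$ for both $(i,j)$ and $(j,i)$. Name them so that $\|g_j\|\le\|g_i\|$. Write $e=(v,w)$ for $e_i$ and $f$ for $f_i$, and put $\rho=\|g_i\|^p$. For all but $o(n)$ targets $x$, which we call \emph{typical}, the three terms that depend on $x$ are $o(1)$.

The flow $f$ is a sum of downhill paths from $v$ whose endpoints are distributed as $\pi$, where we allow a trivial path of weight $\pi(v)$. Let $t=f(e)\in[0,1]$ and write $f=t\one_e+f'+f''$. Here $f'$ consists of the paths that avoid $e$, and $f''$ consists of the other paths without their first link $e$. On no link do $f'$ and $f''$ have opposite signs. By \eqref{eq:sub}, up to corrections of norm $o(1)$,
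\[
f'\text{ routes }(1-t)(\one_v-\pi)\qquad\text{and}\qquad f''\text{ routes }t(\one_w-\pi).
\]
Put $Y=\|f'\|^p$ and $Z=\|f'+f''\|^p-Y\ge0$, so that $\|f\|^p=t^p+Y+Z$.

We need three bounds. First, $\delta\le\|g_i-g_j\|^p\le2^p\rho$. Second, the loads of $f$ at $v$ sum to $1-\pi(v)\ge1/2$, so $\|f\|^p\ge2^{-p}L^{-\beta}$. Third, let $W$ be $U_i$ clipped to $[U_i(w),U_i(v)]$, an interval of length $t^\beta$. Since $|\nabla W|^q\le f\,\nabla W$ on every link and $\ip{\nabla W}f\le t^\beta$, we have $\|\nabla W\|^q\le(1-t)t^\beta$ in $G-e$. So \eqref{eq:holder} gives $t^\beta\le(1-t)^\beta D_{G-e}(v,w)$.

Pass to a subsequence on which $t,Y,Z,\rho$ converge, and use the same letters for the limits. The three bounds show that the limits satisfy $\rho>0$, $t^p+Y+Z>0$ and $t<1$.

\medskip\noindent\emph{Step 4: The improving move.}
Let $x$ be typical. The flow $f+h_x$ routes $\one_v-\one_x$. Let $W$ be the sum of the potentials of $f$ and $h_x$. By Step 2, both $\ip{\nabla W}{f+h_x}$ and $\|\nabla W\|^q$ equal $\|f\|^p+\|h_x\|^p+o(1)$. So \eqref{eq:dual} gives
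\[
D(v,x)\ge t^p+Y+Z+\|h_x\|^p-o(1).
\]
Now let $v$ replace $e$ by $(v,w_j)$, and fix $\tau\in[0,1]$. Send $\tau$ units over the new link and use $\frac{1-\tau}{1-t}f'+\tau g_j+h_x$ on the old links. After a correction of norm $o(1)$ this routes $\one_v-\one_x$. Its load on $e$ is $o(1)$ and can be rerouted by Lemma~\ref{lem:del}(a). As $|f'|\le|f|$, the three flows have overlap $o(1)$. So the new delay to $x$ is at most
\[
\tau^p(1+\rho)+\Bigl(\frac{1-\tau}{1-t}\Bigr)^pY+\|h_x\|^p+o(1).
\]
The other targets change $F(v)$ by $o(1)$. Since $v$ cannot improve, the limits satisfy
\begin{equation}\label{eq:stable}
t^p+Y+Z\le\tau^p(1+\rho)+\Bigl(\frac{1-\tau}{1-t}\Bigr)^pY\qquad\text{for all }\tau\in[0,1].
\end{equation}
If $t=0$, then $\tau=0$ gives $Z=0$ and hence $Y>0$. Then \eqref{eq:stable} fails for small $\tau>0$, because $p>1$. So $t>0$, and $\tau=t$ gives $Z\le t^p\rho$.

Finally we use that $w$ can send flow through $v$. Let $\lambda=t/(1-t)$ and fix $s\in(0,1)$ with $s\lambda<1$. Up to a correction of norm $o(1)$, the flow $(1-s)f''+s\lambda f'-st\one_e$ routes $t(\one_w-\pi)$ in $G$. For reals $y,z\ge0$, convexity gives
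\[
((1-s)z+s\lambda y)^p-(s\lambda y)^p\le((1-s)z+y)^p-y^p\le(1-s)\bigl((z+y)^p-y^p\bigr).
\]
Summing over the links with $y=|f'|$ and $z=|f''|$, we obtain in the limit
\[
t^p\rho\le(1-s)Z+s^p(\lambda^pY+t^p)\le(1-s)t^p\rho+s^p(\lambda^pY+t^p).
\]
Since $t^p\rho>0$ and $p>1$, this is false for small $s$.
\end{proof}

\subsection{Core and Periphery}
\begin{theorem}\label{thm:core}
Fix $K$, let all budgets lie in $[2,K]$, and let $n\to\infty$. Every NE has a node $h$ and a set $P$ of $n-o(n)$ agents such that the following hold, with uniform error terms.
\begin{enumerate}
\item[(a)] No link has its head in $P$.
\item[(b)] Every link owned by an agent of $P$ has its head within delay $o(1)$ of $h$.
\item[(c)] $D(u,v)=k_u^{-\beta}+k_v^{-\beta}+o(1)$ for all distinct $u,v\in P$.
\end{enumerate}
In particular, $\Db=2\avg_vk_v^{-\beta}+o(1)$.
\end{theorem}
\begin{proof}
Let $\delta\to0$ and $L\to\infty$ so slowly that $M(\delta,L,\beta)\le\log n$. Call a link \emph{good} if it is not a bridge and its owner has degree at most $L$. By Lemma~\ref{lem:bridges} and $m\le Kn$, all but $o(n)$ links are good. Choose a maximal set of heads of good links with pairwise delays at least $\delta$, and call its nodes \emph{hubs}. By Lemma~\ref{lem:hubs} there are at most $\log n$ hubs. Assign to each good link a hub within delay $\delta$ of its head.

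A node within delay $\delta$ of another node has degree at least $\delta^{-1/\beta}$. So the good links have only $o(n)$ distinct heads. Hence all but $o(n)$ agents are not heads of any link and own only good links. The \emph{type} of such an agent is the list of the hubs of its links. There are $O(\log^Kn)$ types. Let $P$ consist of the agents whose type occurs at least $\sqrt n$ times. Then $|P|=n-o(n)$ and (a) holds.

Let $h,h'$ be distinct hubs in such a frequent type. Every agent of this type yields a unit flow from $h$ to $h'$ that consists of two of its own links and two flows of energy at most $\delta$. Averaging over these agents gives $D(h,h')^{1/p}\le2\delta^{1/p}+(2n^{-\beta/2})^{1/p}=o(1)$. So every $v\in P$ has a hub $h(v)$ within delay $o(1)$ of all its neighbors. We claim that
\begin{equation}\label{eq:leaf}
D(v,x)=k_v^{-\beta}+D(h(v),x)+o(1)\qquad\text{for }v\in P,\ x\ne v.
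\end{equation}
An even split over the links of $v$ shows $D(v,h(v))\le k_v^{-\beta}+o(1)$, which gives the upper bound. Conversely, $f_{vx}$ has energy at least $k_v^{-\beta}$ on the links of $v$. The rest of $f_{vx}$ routes $\one_{h(v)}-\one_x$ after a correction of norm $o(1)$. This proves \eqref{eq:leaf}.

Now let $h$ minimize $F$ among the hubs. Suppose that, along a sequence of equilibria, some $v\in P$ has $D(h(v),h)\ge c$. Let $v$ redirect one link $e$ to $h$, and put $\tau=1/k_v\in[1/K,1/2]$. To reach $x\ne v$, it sends $\tau$ units over each of its links and continues with $g=(1-\tau)f_{h(v)x}+\tau f_{hx}$ and a correction of norm $o(1)$. The node $v$ is not a terminal of either flow in $g$. So in each of them its potential lies between the potentials of its neighbors, which differ by $o(1)$ by Lemma~\ref{lem:metric}. Hence $g$ has load $o(1)$ on the links of $v$, and the load on $e$ can be rerouted by Lemma~\ref{lem:del}. The new delay is thus at most $k_v^{-\beta}+\|g\|^p+o(1)$. By Lemma~\ref{lem:conv}, the new average delay is at most
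\[
k_v^{-\beta}+(1-\tau)F(h(v))+\tau F(h)-\Omega(1).
\]
By \eqref{eq:leaf} and the choice of $h$ this is less than $F(v)$, a contradiction. This proves (b). Two applications of \eqref{eq:leaf} give (c), and the formula for $\Db$ follows since $\Delta=O(1)$.
\end{proof}

\section{Price of Stability}
\begin{theorem}\label{thm:star}
There is a constant $C$ such that the following hold.

(a) If all budgets lie in $[k,Kk]$ and $n\ge Ck^p$, then there is an NE in which all agents except a center $h$ spend their whole budget on links to $h$.

(b) Let $n,\alpha\ge C$, and let $k$ minimize $\alpha j+(n-1)j^{-\beta}$ over the integers $j\ge1$. The star in which every leaf buys $k$ links to the center $h$ is an NE of the priced game.
\end{theorem}
\begin{proof}
Consider a star in which each leaf $x$ is joined to $h$ by $c_x\in[k,2Kk]$ links. Let a leaf $v$ deviate so that it has degree $j\le2Kk$ and is adjacent to $N\ge1$ other leaves. We show that for $n\ge Ck^p$ it does better by redirecting all its links to $h$.

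If $v$ has $j_x\ge1$ links to the leaf $x$, then the branch through $x$ contributes
\[
(j_x^{-\beta}+c_x^{-\beta})^{-1/\beta}\le j_x(1+c_x^{-\beta})^{-1/\beta}\le j_x-ck^{-\beta}
\]
to $D(v,h)^{-1/\beta}$. So $D(v,h)\ge(j-cNk^{-\beta})^{-\beta}\ge j^{-\beta}+c\beta Nj^{-p}k^{-\beta}$. Redirecting saves at least the last term for each of $n-1-N\ge n/2$ targets. For each of the other $N$ targets it loses at most $j^{-\beta}+k^{-\beta}=(jk^\beta+j^p)j^{-p}k^{-\beta}$. As $jk^\beta+j^p=O(k^p)$, the saving is larger.

For (a), let the center play a best response. The network is a star of the above kind, so no leaf can improve.

For (b), the center saves at most $1$ per link and so buys nothing. Comparing $k$ with $2k$ gives $nk^{-\beta}=O(\alpha k)$. So a leaf has cost $O(\alpha k)$, and only deviations with $O(k)$ links matter. If $k\ge2$, comparing $k$ with $k-1$ gives $k^p=O(n/\alpha)$. Hence $n/k^p$ is as large as required above once $n$ and $\alpha$ are large. Among the strategies with links to $h$ only, $k$ links are optimal by definition.
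\end{proof}

\begin{corollary}\label{cor:pos}
For a fixed uniform budget $k\ge2$ and $n\to\infty$, equilibria exist and $\mathrm{PoS}=\mathrm{PoA}-o(1)$. If afterwards $k\to\infty$, the lower and upper limits of the PoS both tend to $2$.
\end{corollary}
\begin{proof}
Equilibria exist by Theorem~\ref{thm:star}, and all of them have $\Db=2k^{-\beta}+o(1)$ by Theorem~\ref{thm:core}. Compare this with Theorem~\ref{thm:opt}.
\end{proof}

\section{Price of Anarchy}
\subsection{PoA of the Priced Game}
\begin{theorem}\label{thm:const}
For all $\beta>0$, $\alpha>0$ and $n\ge2$, the PoA of the priced game is at most $28\cdot5^p/\kappa$. For $\beta\le1$ this is at most $5600/\beta$.
\end{theorem}
\begin{proof}
Let $A=\min_{j\ge1}(aj+j^{-\beta})$, where $j$ is an integer. In an NE choose $v,w$ with $D(v,w)=\Delta$ and $F(w)\le F(v)$. Buying $j$ more links to $w$ does not help $v$. So Lemma~\ref{lem:short} with $t=1/2$ gives $\kappa\Delta/2\le aj+j^{-\beta}$ for all $j$, that is, $\Delta\le2A/\kappa$.

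Next we count links. Let $v$ be any agent, $e$ a link of $v$ that is not a bridge, and $t=|f_{vx}(e)|$. We claim that deleting $e$ raises $D(v,x)$ by at most $2\cdot5^pt\Delta$. For $t\le1/2$ this follows from Lemma~\ref{lem:del}(b), since $(1-t)^{-p}\le1+2^{p+1}t$. For $t>1/2$ we have $\Delta\ge2^{-p}$. Then parts (d) and (a) of that lemma give $R\le4^p\Delta$ and $D_{G-e}(v,x)\le5^p\Delta$.

In an NE each such deletion raises $F(v)$ by at least $a$. For every target the loads at $v$ sum to at most $1$. So $v$ owns at most $2\cdot5^p\Delta/a$ links that are not bridges. There are fewer than $n$ bridges, hence
\[
SC/n^2\le a+2\cdot5^p\Delta+\Delta\le7\cdot5^pA/\kappa .
\]
The optimum has average degree $d\ge1$. By Theorem~\ref{thm:opt} its social cost is at least $n^2(ad+d^{-\beta})/2$. This is at least $n^2A/4$, as $j=\lceil d\rceil\le2d$ shows.
\end{proof}

The dependence on $\beta$ cannot be removed. We derive this from the networks of Alimi et al.

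\begin{theorem}\label{thm:lower}
As $\beta\to0$, the supremum of the PoA over $n$ and $\alpha$ is $\Omega\bigl(\log(1/\beta)/\log\log(1/\beta)\bigr)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
We use the following from \cite[Theorem 1.1 and inequality (9)]{ABGL}. Let $\ell\ge2$, let $Q\ge2^{15}\ell^5$ be a prime power, $d=(Q+1)^\ell$ and $\alpha=\frac56d^{2\ell-1}$. For $\beta=0$ there is a profile with $n\le d^{2\ell}$, maximum degree at most $d$ and diameter $2\ell$, whose social cost is at least $\ell(1-3/d)$ times the optimum. Every change of an agent's set of links raises its cost by at least $\alpha/20$.

The last statement extends to multisets, since duplicates only add cost when $\beta=0$. Each agent has cost at most $\alpha d+2\ell n\le3\ell d\alpha$. So every deviation multiplies its cost for $\beta=0$ by at least $1+1/(60\ell d)$.

Now let $0<\beta\le d^{-2}$. In any network $m^{-\beta}\operatorname{dist}\le D\le\operatorname{dist}$, where the first inequality is H\"older's. A deviation to more than $3\ell d$ links is too expensive. After any other deviation $m\le d^{2\ell+2}$, so $m^\beta\le1+1/(60\ell d)$. Hence the profile remains an NE. Its social cost falls by a factor of at most $2$, and the optimum does not increase. With $Q=O(\ell^5)$ we have $\log d=O(\ell\log\ell)$. Choose the largest $\ell$ with $\beta\le d^{-2}$.
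\end{proof}

For sharp bounds we need the marginal value of a link. Put
\[
\varphi_{vx}(w)=U_{vx}(v)-U_{vx}(w)\in[0,\Delta],\qquad\Gamma(v,w)=\avg_x\varphi_{vx}(w)^q .
\]

\begin{lemma}\label{lem:marginal}
Consider networks with $\Delta\to0$. Up to an additive error $o(\Delta^q)$, adding a link $(v,w')$ changes $F(v)$ by at most $-\beta\Gamma(v,w')$, deleting a link $e=(v,w)$ changes it by at most $\beta\Gamma(v,w)$, and doing both changes it by at most the sum.
\end{lemma}
\begin{proof}
Every flow $f_{yz}$ has loads at most $\eps=\Delta^{1/\beta}=o(1)$. So there are no bridges, and by Lemma~\ref{lem:del}(b) all delays in $H=G-e$ are $O(\Delta)$. Fix $x$ and put $f=f_{vx}$, $s=f(e)=\varphi_{vx}(w)^{1/\beta}$ and $t=\varphi_{vx}(w')^{1/\beta}$. If nothing is deleted take $H=G$ and $s=0$, and if nothing is added take $t=0$.

Let $b=sf^H_{vw}-tf^H_{vw'}$, formed from optimal flows in $H$. Then $\|b\|=O(\eps\Delta^{1/p})$ and $\ip{\nabla U_{vx}}b=s^p-t^p$. Send $t$ units over the new link and use $f+b$ on $H$. This routes $\one_v-\one_x$. For real $y,z$ we have
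\[
|y+z|^p\le|y|^p+p\sgn(y)|y|^\beta z+O(|z|^p+|y|^{p-2}z^2),
\]
where the last summand is present only for $p>2$. We sum over the links of $H$ and apply H\"older's inequality. The new energy is at most
\[
D(v,x)-s^p+t^p+p(s^p-t^p)+O(\eps^{\min\{p,2\}}\Delta)=D(v,x)+\beta(s^p-t^p)+o(\Delta^q).
\]
Averaging over $x$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:half}
Fix any node $h$ and put $r_v=\Gamma(v,h)^{1/q}$. Then
\[
\frac1n\sum_{(v,w)\in E}\Gamma(v,w)\le\frac\Db2\le\avg_vr_v .
\]
\end{lemma}
\begin{proof}
For a link $e=(v,w)$ we have $\Gamma(v,w)=\avg_x|f_{vx}(e)|^p$. For $v\neq x$, the links owned by $v$ and those owned by $x$ are disjoint, so together they carry energy at most $D(v,x)$ of the flow $f_{vx}=-f_{xv}$. Summing over unordered pairs gives the first inequality. For the second, average the identity $\varphi_{vx}(h)+\varphi_{xv}(h)=D(v,x)$ and use $\avg_x\varphi_{vx}(h)\le r_v$.
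\end{proof}

\begin{theorem}\label{thm:phi}
Fix $\beta>0$ and let $n\to\infty$ with $\alpha=o(n)$. Then $\mathrm{PoA}\le\Phi(\beta)+o(1)$. If moreover $\alpha$ is at least the constant of Theorem~\ref{thm:star}, then the PoA converges to $\Phi(\beta)$.
\end{theorem}
\begin{proof}
Put $r=(a/\beta)^{1/q}$. The proof of Theorem~\ref{thm:const} with $j=\lceil a^{-1/p}\rceil$ shows $\Delta^q=O(a)$ in every NE. No agent gains by adding a link to $h$ or by deleting a link. So Lemma~\ref{lem:marginal} gives $r_v\le(1+o(1))r$ for every agent and $a\le(1+o(1))\beta\Gamma(v,w)$ for every link. By Lemma~\ref{lem:half}, $\Db\le(2+o(1))r$ and $am/n\le(\beta+o(1))r$. Hence $SC/n^2\le(\beta+2+o(1))r$.

By Theorem~\ref{thm:opt}(a), the optimal value of $SC/n^2$ is at least $1-o(1)$ times
\[
\min_{d>0}\bigl(ad/2+2d^{-\beta}\bigr)=2p\,4^{-1/q}r ,
\]
and the minimum is attained at $d^*=(4\beta/a)^{1/p}$. The ratio of the two bounds tends to $\Phi(\beta)=2(1+1/p)4^{-1/p}$, which is less than $2$.

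If $\alpha\ge C$, then $d^*\to\infty$ and $d^*=o(n)$. So Theorem~\ref{thm:opt}(b) with $k=\lceil d^*/2\rceil$ matches the bound on the optimum. The NE of Theorem~\ref{thm:star}(b) has $k=(1+o(1))(\beta/a)^{1/p}$, and therefore $SC/n^2=(1+o(1))(ak+2k^{-\beta})=(\beta+2+o(1))r$.
\end{proof}

\subsection{PoA of the Budget Game}
\begin{theorem}\label{thm:two}
Fix $\beta>0$ and $K$, and let $n\to\infty$. Let all budgets lie in $[k,Kk]$, where $k\ge2$ may depend on $n$. Then every NE satisfies
\[
\Db\le(2+o(1))\avg_vk_v^{-\beta}.
\]
For uniform budgets $k\ge2$ the PoA is at most $2+o(1)$. It converges to $2$ if $k\to\infty$ and $n\ge Ck^p$.
\end{theorem}
\begin{proof}
Let $B=\avg_vk_v^{-\beta}=\Theta(k^{-\beta})$. By passing to subsequences, we may assume that $k$ is bounded or tends to infinity. The first case is Theorem~\ref{thm:core}.

In the second case Theorem~\ref{thm:diam} gives $\Delta^q=O(k^{-p})$. No agent gains by redirecting a link $(v,w)$ to the node $h$ of Lemma~\ref{lem:half}. So Lemma~\ref{lem:marginal} gives $r_v^q\le\Gamma(v,w)+o(k^{-p})$, which is trivial for $v=h$. Summing over all links and using Lemma~\ref{lem:half}, we get $\avg_vk_vr_v^q\le\Db/2+o(B)$. Young's inequality $r_v\le k_vr_v^q/q+k_v^{-\beta}/p$ now yields
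\[
\frac\Db2\le\avg_vr_v\le\frac\Db{2q}+\frac Bp+o(B),
\]
that is, $\Db\le(2+o(1))B$.

For uniform budgets the optimum has $\Db\ge(2-o(1))(2k)^{-\beta}$ by Theorem~\ref{thm:opt}(a). So the social utilities differ by a factor of at most $2+o(1)$. If $k\to\infty$ and $n\ge Ck^p$, then the center of the star in Theorem~\ref{thm:star}(a) buys links to only $o(n)$ leaves. This NE thus has $\Db=(2-o(1))k^{-\beta}$, and Theorem~\ref{thm:opt}(b) gives the matching lower bound.
\end{proof}

\section{Conclusion}
For every fixed exponent between hop distance and maximum flow, selfish agents who pay for their links build networks within a constant factor of the optimum. With uniform budgets of at least $2$, the factor $2$ found by Echzell et al.\ for maximum flow holds asymptotically along the whole scale. With bounded budgets of at least $2$, all large equilibria have a core and a periphery, which supports their suggestion that bandwidth incentives produce cores.

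Three questions remain open. As $\beta\to0$, the worst PoA of the priced game lies between order $\log(1/\beta)/\log\log(1/\beta)$ and order $1/\beta$. We have proved the existence of equilibria only in the ranges of Theorem~\ref{thm:star}. Finally, our bounds do not cover the model in which the flows of all pairs share the links at the same time.

\end{document}
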